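# CHOOSING CONTROL VARIATES WITHOUT THE INFLUENCE FUNCTION: THE EXACT ASYMPTOTIC PRICE OF FEW EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control variate (CV) can be applied to a smooth nonlinear quantity through one evaluation on a weighted sample, with no influence function and no resampling. Which CV is worth applying, however, depends on the influence function. We determine what this ignorance costs. Consider $n$ simulation runs, $m$ bounded candidate CVs with known means and variances of order one, and a Hadamard differentiable target that can be evaluated as a black box on $k$ weighted samples. We construct an estimator whose asymptotic mean squared error is at most $\max\{1,m/n\}^{2/k}$ times that of the best candidate with its optimal coefficient, whatever the dependence among the candidates. In the worst case over candidates and targets, no procedure has a smaller factor, even an adaptive one. Procedures that only resample cannot beat $m^{2/k}$. The bounds match when $k$ grows faster than $\log\log n$ and stays below $n$ by a polylogarithmic factor, and the bound on the CVs grows slowly. We also bound the price of choosing the best subset of CVs.

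## 1 INTRODUCTION

CVs reduce Monte Carlo error by exploiting auxiliary outputs with known means. For a nonlinear target, such as a quantile, a risk measure or the optimal value of a stochastic program, the right coefficient depends on the target's influence function. This function must either be derived by hand or be estimated by evaluating the target many times. Lam and Wang (2025) identified this bottleneck and showed how to avoid it for a given CV. One evaluation of the target on a suitably weighted empirical distribution attains the variance of the optimal coefficient.

The bottleneck returns when the CV has to be chosen. A simulation typically offers many quantities with known means, including transformations of its inputs and their interactions. A candidate helps only if it is correlated with the influence function. When the candidates outnumber the runs, one cannot simply put all of them into the weights. We therefore ask how much of the available variance reduction can be obtained without the influence function, for a given number of evaluations of the target.

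Our main contribution is an exact asymptotic answer. With $n$ runs, $m$ candidates and $k$ evaluations, the best worst-case ratio between the attained mean squared error and that of the best candidate is

$$\max\{1,\;m/n\}^{2/k}.\tag{1}$$

This holds for Hadamard differentiable targets and for candidates with variances of order one and a slowly growing bound, when $k$ lies between $\log\log n$ and $n/\mathrm{polylog}\,n$. Section 2 gives the precise assumptions. In this range, the influence function is dispensable exactly when $k$ is large relative to $\log(m/n)$.

The estimator attaining Eq. (1) uses only nonnegative weights, and it needs no condition on the dependence among the candidates. The lower bound covers every procedure, including those that know the law of the runs and choose signed weights adaptively. If the weights are chosen without looking at the runs, as in the bootstrap, the jackknife and batching, the lower bound rises to $m^{2/k}$. The weighted representation of CVs is thus worth at least a factor $n$ in the number of candidates.

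### 1.1 Related Works

The weighted form of CVs was used for quantiles by Hesterberg and Nelson (1998) and for general smooth functionals by Lam and Wang (2025). Irish et al. (2026) use one set of balancing weights for many estimands. In these works the auxiliary variables are given. The classical price of fitting many CVs to a mean is the loss factor $(n-2)/(n-m-2)$ under normality (Lavenberg et al. 1982). Eq. (1) is a counterpart for choosing among more CVs than there are runs.

Portier and Segers (2019) prove a central limit theorem for means with $o(\sqrt n)$ CVs, and Plassier et al. (2020) give bounds that are uniform over integrands. The closest work on selection is Leluc et al. (2021), who use the lasso. Their method reads all $n$ values of the integrand, which in our setting means all $n$ values of the influence function.

Our upper bound uses the telescoping identity for progressive mixtures (Yang and Barron 1999; Catoni 2004). In regression, aggregation has excess risk of order $(\log m)/k$ (Tsybakov 2003). We obtain a sharp multiplicative constant and replace $m$ by $m/n$, by keeping a long list of candidates. Such lists recall list decoding (Elias 1957) and sure screening (Fan and Lv 2008). Our final weights use sample splitting in the manner of Avramidis and Wilson (1993) and Newey and Robins (2018).

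Our lower bound extends the soft-covering argument of Han and Verdú (1993) to all adaptive measurement rules at once. Goldfeld et al. (2016) use uniform soft covering against a different kind of adversary. The geometric coefficients in our hard instance come from Joseph and Barron (2014). The role of adaptivity is not obvious in advance: it helps exponentially in one model of sparse recovery (Indyk et al. 2011) and little in another (Arias-Castro et al. 2013).

## 2 CONTROL VARIATES FOR A BLACK-BOX FUNCTIONAL

Let $Z_1,\dots,Z_n$ be i.i.d. runs. The output $Y=y(Z)$ has law $P$. The candidates form a jointly measurable family $(f_j)$ of known functions with

$$\mathbb E f_j(Z)=0,\qquad |f_j|\le B,\qquad B\ge 1.$$

An *evaluation* submits weights $w_1,\dots,w_n$ that sum to one and receives

$$\Phi(w)=\theta+\varphi\Big(\sum_i w_i\delta_{Y_i}\Big)-\varphi(P).$$

The goal is to estimate $\theta$. Ordinarily $\theta=\varphi(P)$. The free offset records that a black box for $\varphi$ plus a constant is just as legitimate as one for $\varphi$. The map $y$ is also inside the black box.

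A *procedure* sees the runs, makes at most $k$ evaluations and returns an estimate. It may randomize and may adapt to earlier answers. We call it *blind* if its submitted weights depend on the runs only through earlier answers. The final estimate of a blind procedure may still use the runs in any way, for instance by subtracting a fitted combination of CVs.

The pair $(P,\varphi)$ is fixed. Everything else may depend on $n$, and limits are taken as $n\to\infty$. We measure performance by the asymptotic mean squared error

$$\mathrm{MSE}(\hat\theta)=\lim_{a\to\infty}\limsup_{n\to\infty}\mathbb E\min\{n(\hat\theta-\theta)^2,a\}.$$

Throughout, $\ell=\lceil\log n\rceil$, and $\gamma_v$ is the centered normal density with covariance $vI$.

**Assumption 1** There is a pointwise measurable class $\mathcal F$ with envelope $F\in L^2(P)$ whose $L^2(Q)$ covering numbers at radius $\epsilon\|F\|_{Q,2}$ are at most $(C/\epsilon)^C$, for all finitely supported $Q$ and $0<\epsilon<1$. It contains a function $g$ with $Pg=0$. As a map on probability measures in $\ell^\infty(\mathcal F)$, $\varphi$ is Hadamard differentiable at $P$, tangentially to the $L^2(P)$-uniformly continuous elements, with derivative $\nu\mapsto\nu(g)$.

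**Assumption 2** $\log(B\ell)=o(k)$ and $kB^6\ell^7=O(n)$.

The function $g$ is the influence function, and we also write $g$ for $g(Y)$. Our estimator uses neither $g$ nor $\mathcal F$. Plain Monte Carlo has MSE equal to $\mathrm{Var}(g)$. With candidate $j$ and its optimal coefficient, the asymptotic variance is

$$\sigma_j^2=\min_\beta \mathrm{Var}(g-\beta f_j)=\big(1-\mathrm{Corr}(g,f_j)^2\big)\mathrm{Var}(g).$$

Lam and Wang (2025) attain $\sigma_j^2$ for a given candidate with $k=1$. Our benchmark is $\min_j\sigma_j^2$.

## 3 CHALLENGES AND REMEDY WITH MANY CANDIDATES

Evaluating the target on a batch of runs yields, approximately, one Gaussian observation of $g$ together with all the candidates. The natural plan is to find the best candidate from $k$ such observations. This plan asks for too much, because one weighted evaluation can use nearly $n$ CVs together. It suffices to raise the posterior probability of the best candidate from $1/m$ to about $1/n$.

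Dependence creates a further difficulty. The best candidate may be hidden among a vast number of partly useful ones, so that its posterior probability hardly grows. Our remedy is to sample candidates from every intermediate posterior. If the posterior mixture predicts the evaluations well, then a few of its members jointly explain much of $g$. If it predicts them poorly, the best candidate gains probability exponentially fast. Balancing the two cases gives Eq. (1).

We now define the estimator. Fix a prior $\pi$ on the candidates. Divide the runs into disjoint sets:

- two blocks of size $n_0=\lfloor n/\ell\rfloor$;
- $\kappa=k-2$ batches of size $b=\lceil B^6\ell\rceil$;
- two equal halves, of total size $N=n-o(n)$.

**Step 1: evaluate.** Let $\theta_0$ and $\theta_1,\dots,\theta_\kappa$ be the evaluations with uniform weights on the first block and on each batch. Put

$$U_t=\sqrt b\,(\theta_t-\theta_0),\qquad x_{tj}=b^{-1/2}\sum_{i\in\text{batch }t}f_j(Z_i).$$

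**Step 2: draw a list.** Fix an enumeration of the rational triples $(\beta,\tau,\eta)$ with $\tau,\eta>0$. For each of the first $\ell$ triples, let $\psi=\eta+\gamma_{\tau^2}$ and

$$p_t(dj)\;\propto\;\pi(dj)\prod_{r\le t}\psi(U_r-\beta x_{rj}),\qquad t=0,\dots,\kappa.\tag{2}$$

Draw $d=\lfloor n/(kB^2\ell^6)\rfloor$ candidates independently from each $p_t$. Stack all draws, with repetitions, into a vector $f$ of length $D$. By construction and Assumption 2,

$$d\to\infty,\qquad \log d=\log n-o(k),\qquad DB^2\le n/\ell^5.\tag{3}$$

**Step 3: weight.** Let $\hat\Sigma$ be the average of $ff^\top$ over the second block. For a run $i$ in one half, let $\bar f^{(i)}$ be the average of $f$ over the other half, and set

$$W_i\;\propto\;\Big(1-f(Z_i)^\top(\hat\Sigma+I/\ell)^{-1}\bar f^{(i)}\Big)_+.\tag{4}$$

The other runs receive weight zero. If all weights vanish, use uniform ones. Return $\hat\theta=\Phi(W)$.

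The procedure makes exactly $k$ evaluations, each at a probability distribution.

## 4 THEORETICAL GUARANTEES

Our first theorem allows any prior, and hence also infinite families of candidates.

**Theorem 1** Suppose Assumptions 1 and 2 hold. Fix $\sigma>0$ and $c\in(0,1)$, and let

$$\mathcal S=\{j:\ c\le \mathrm{Var}(f_j)\le 1/c,\ \sigma_j^2\le\sigma^2\},\qquad 
\Lambda=\limsup\ \max\Big\{1,\frac1{n\,\pi(\mathcal S)}\Big\}^{2/k}.$$

Then $\mathrm{MSE}(\hat\theta)\le\min\{\mathrm{Var}(g),\ \Lambda\sigma^2\}$.

The estimator does not depend on $\sigma$, $c$ or $\Lambda$. We state the converse for combinations of $s$ candidates. The case $s=1$ matches Theorem 1.

**Theorem 2** Let $s\ge1$, $k\le n$, $B\to\infty$ and $\log(s\ell)=o(k/s)$. Suppose

$$\Lambda=\liminf\,(m/n)^{2s/k}\in(1,\infty],$$

and fix $\sigma^2\in(1/\Lambda,1)$ and $\epsilon>0$. For every procedure with $k$ evaluations there is a sequence of problems with the following properties.

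- $P=\mathcal N(0,1)$ and $\varphi$ is the mean, so $\mathrm{Var}(g)=1$.
- There are $m$ independent candidates, bounded by $B$, with variances tending to one.
- A combination of $s$ candidates with coefficients in $[0,1]$ leaves residual variance $\sigma^2+o(1)$.
- The procedure has $\mathrm{MSE}\ge1-\epsilon$.

For blind procedures, the same holds with $\Lambda=\liminf m^{2s/k}$.

In these problems a useful CV is present, yet the procedure gains essentially nothing over plain Monte Carlo. Take $\pi$ uniform in Theorem 1, and let $s=1$, $\sigma^2\downarrow1/\Lambda$ and $\epsilon\downarrow0$ in Theorem 2. This gives Eq. (1).

**Corollary 3** Suppose Assumptions 1 and 2 hold, and there are $m$ candidates with variances bounded away from zero and infinity. If $\max\{1,m/n\}^{2/k}\to\Lambda<\infty$, then

$$\mathrm{MSE}(\hat\theta)\le\Lambda\,\limsup\,\min_j\sigma_j^2 .$$

If $B\to\infty$ and $\Lambda>1$, no procedure with $k$ evaluations satisfies this inequality on all such problems with a smaller constant.

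### 4.1 Proof of Theorem 1

The first lemma shows that the list contains a good combination of CVs. Variances are taken over a fresh run, with the list held fixed.

**Lemma 1.** *Under the assumptions of Theorem 1, let $v>\Lambda\sigma^2$. There is a constant $K$ such that, with probability tending to one, some $\alpha\in\mathbb R^D$ satisfies $|\alpha|\le K$ and $\mathrm{Var}(g-\alpha^\top f)\le v$.*

*Proof.* We may assume $v<\mathrm{Var}(g)$. Let $H(x)=\frac12\log(2\pi e x)$ be the entropy of $\mathcal N(0,x)$. Choose a rational $\tau>\sigma$ with $\Lambda\tau^2<v$, and define $\delta>0$ by

$$H(v)-H(\tau^2)=\tfrac12\log\Lambda+5\delta.\tag{5}$$

On $\mathcal S$, the variances and the optimal coefficients are bounded. Round these coefficients to a fixed, sufficiently fine, finite rational grid. Then there are a grid point $\beta$ and a set $\mathcal S'\subset\mathcal S$, carrying at least a fixed fraction of $\pi(\mathcal S)$, on which $\mathrm{Var}(g-\beta f_j)\le\tau^2$. By passing to subsequences we may take $\beta$ fixed. The definition of $\Lambda$ and Eq. (3) give

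$$\log\big(d\,\pi(\mathcal S')\big)\ge-\tfrac k2\log\Lambda-o(k).\tag{6}$$

We will choose a rational $\eta$ that does not depend on $n$. For large $n$, Step 2 uses the triple $(\beta,\tau,\eta)$, and we consider only this triple. The draws from $p_{t-1}$ can be regarded as made before batch $t$ is revealed.

*(a) Two approximations.* Let $G_t=b^{-1/2}\sum_{i\in\text{batch }t}g(Y_i)$. Since $b\to\infty$ and $b/n_0\to0$, the delta method gives $U_t-G_t=o_P(1)$. The law of this difference does not depend on $t$, so

$$\sum_t\min\{|U_t-G_t|,1\}=o_P(k).\tag{7}$$

Next fix an integer $q$ and a function $\chi$ on $\mathbb R^{q+1}$ with bounded derivatives up to order three. For a $q$-tuple $V$ of candidates, write $T=(g,f_V)$. By Lindeberg's replacement argument, substituting a normal vector with the same covariance for $(G_t,x_{tV})$ changes $\mathbb E\chi$ by at most

$$C_\chi\Big(\mathbb E\min\{|T|^2,|T|^3/\sqrt b\}+(\mathbb E|T|^2)^{3/2}/\sqrt b\Big).\tag{8}$$

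This tends to zero uniformly in $V$, because $|T|\le|g|+\sqrt q\,B$, the law of $g$ is fixed with finite variance, and $B^3/\sqrt b\to0$.

*(b) Growth of the posterior.* Define

$$\Psi_t(u)=\int\psi(u-\beta x_{tj})\,p_{t-1}(dj),\qquad 
A_t(u)=\int\log\psi(u-\beta x_{tj})\,\pi(dj\mid\mathcal S').$$

The normalizing constant of $p_\kappa$ in Eq. (2) is $\prod_t\Psi_t(U_t)$. Jensen's inequality therefore gives

$$\log p_\kappa(\mathcal S')\ge\log\pi(\mathcal S')+\sum_{t=1}^\kappa\big[A_t(U_t)-\log\Psi_t(U_t)\big].\tag{9}$$

Both $A_t$ and $\log\Psi_t$ are bounded and Lipschitz, with constants depending only on $(\tau,\eta)$. By Eq. (7), replacing their arguments $U_t$ by $G_t$ costs $o_P(k)$.

The variables $A_t(G_t)$ are i.i.d. and bounded. Let $\xi$ be standard normal. Since $\psi(u)$ decreases in $|u|$, Eq. (8) shows that their mean is at least $\mathbb E\log\psi(\tau\xi)-o(1)\ge-H(\tau^2)-o(1)$. Hence

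$$\sum_tA_t(G_t)\ge-kH(\tau^2)-o_P(k).\tag{10}$$

*(c) A mixture predicts no better than the span of its members.* For a $q$-tuple $V$ and $\zeta>0$, put

$$r(V)=\min_{\alpha\in\mathbb R^q}\big\{\mathrm{Var}(g-\alpha^\top f_V)+\zeta^2|\alpha|^2\big\},\qquad 
\chi(u,x)=\log\Big(\frac1q\sum_{i=1}^q\psi(u-\beta x_i)\Big).$$

We claim that $\eta$ and $\zeta$ can be chosen, independently of $q$, so that

$$\mathbb E\chi(G_t,x_{tV})\le-H(v)+2\delta+o(1)\quad\text{uniformly over $V$ with }r(V)>v.\tag{11}$$

By Eq. (8), it suffices to treat a normal vector $(G,x)$ with the same covariance. Add independent $\mathcal N(0,\zeta^2)$ noise to each coordinate of $x$, and call the result $\tilde x$. This changes $\mathbb E\chi$ by at most $\zeta|\beta|\|\psi'\|_\infty/\eta$.

Given $\tilde x$, the variable $G$ has a normal density $p$ with variance $r(V)\in(v,\mathrm{Var}(g)]$. Moreover $e^{\chi(u,\tilde x)}=\eta+\varrho(u)$, where $\varrho$ is a probability density. Concavity gives

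$$\log(\eta+\varrho)\le\log(\eta+p)+\frac{\varrho-p}{\eta+p}.$$

Integrate against $p$ and use $\int \varrho p/(\eta+p)\le1$. The result is

$$\mathbb E[\chi(G,\tilde x)\mid\tilde x]\le-H(r(V))+\int p\Big[\log\Big(1+\frac\eta p\Big)+\frac\eta{\eta+p}\Big].$$

The last integral increases with the variance of $p$, so it is largest at variance $\mathrm{Var}(g)$. There it tends to zero with $\eta$, by dominated convergence. Choose $\eta$ to make it at most $\delta$. Then choose $\zeta$ so that $\zeta|\beta|\|\psi'\|_\infty/\eta\le\delta$. This proves Eq. (11).

*(d) Conclusion.* Choose $q$ with $1/(\eta\tau\sqrt q)\le\delta$, and let $V_t$ be the first $q$ draws from $p_{t-1}$. If $r(V_t)\le v$ for some $t$, the conclusion holds with $|\alpha|\le\sqrt v/\zeta$. Let $\mathcal E$ be the event that $r(V_t)>v$ for every $t$.

Given the past and batch $t$, the quantity $e^{\chi(G_t,x_{tV_t})}$ is an average of $q$ i.i.d. variables in $[\eta,\eta+1/\tau]$ with mean $\Psi_t(G_t)$. Its logarithm therefore differs from $\log\Psi_t(G_t)$ by at most $\delta$ in conditional mean absolute value. Apply the law of large numbers for bounded martingale differences twice: to these absolute differences, and to $\chi(G_t,x_{tV_t})$ centered given the past and $V_t$. With Eq. (11), this yields

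$$\sum_t\log\Psi_t(G_t)\le k\big(-H(v)+3\delta\big)+o_P(k)\quad\text{on }\mathcal E.$$

Combining this with Eqs. (5), (6), (9) and (10) gives

$$\log\big(d\,p_\kappa(\mathcal S')\big)\ge2\delta k-o_P(k)\quad\text{on }\mathcal E.$$

So the probability that $\mathcal E$ occurs and all $d$ draws from $p_\kappa$ miss $\mathcal S'$ tends to zero. A draw $j\in\mathcal S'$ gives $\mathrm{Var}(g-\beta f_j)\le\tau^2<v$. ∎

The second lemma shows that one evaluation can exploit the whole list. Let $\mathbb G$ be the empirical process of the $N$ runs in the two halves.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and the list $f$ is deterministic with $DB^2\le n/\ell^5$. Let $\Sigma=\mathbb Eff^\top$ and $g^*=\mathbb E[gf]^\top(\Sigma+I/\ell)^{-1}f$. Then*

$$\sqrt n(\hat\theta-\theta)=\mathbb G(g-g^*)+o_P(1).$$

*Proof.* Put $u=(\Sigma+I/\ell)^{-1/2}f$. Then $\mathbb Euu^\top\preceq I$ and $|u|^2\le R:=n/\ell^4$. The matrix Bernstein inequality (Tropp 2015) bounds the expected operator-norm error of an $n_0$-sample average of $uu^\top$ by $C(\sqrt x+x)$, where $x=R\log(2D)/n_0\to0$. Hence

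$$(\hat\Sigma+I/\ell)^{-1}=(\Sigma+I/\ell)^{-1/2}\,\Gamma\,(\Sigma+I/\ell)^{-1/2},\qquad\|\Gamma-I\|=o_P(1).$$

After conditioning on the second block, we may assume that $\Gamma$ is deterministic, $\|\Gamma\|\le2$ and $\|\Gamma-I\|\to0$. Define $\mathcal Ah=\mathbb E[hu]^\top\Gamma u$. Since $|\mathbb E[hu]|\le\|h\|_2$,

$$\|\mathcal Ah\|_2\le2\|h\|_2,\qquad\|\mathcal Ah\|_\infty\le2\sqrt R\,\|h\|_2,\qquad\|\mathcal Ag-g^*\|_2\to0.\tag{12}$$

Let $P_1$ and $P_2$ be the empirical measures of the two halves. The unnormalized weights on the first half are $(1-a(Z_i))_+/N$, where $a(z)=u(z)^\top\Gamma P_2u$. For fixed $z$, this is an average of $N/2$ centered variables bounded by $2R$, with variance at most $4R$. Bernstein's inequality gives

$$\mathbb P(|a(z)|>1/\ell)\le2e^{-c_0\ell^2}$$

for a constant $c_0>0$.

Let $\bar a$ be $a$ clipped to $[-1/\ell,1/\ell]$. With probability tending to one, $a=\bar a$ on the whole first half, and the positive part is then inactive. Because $|a|\le2R$, the Cauchy–Schwarz inequality also gives $\mathbb E[(F+1)|a-\bar a|]=o(n^{-1/2})$.

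Given the second half, the class $\{h\bar a:h\in\mathcal F\cup\{1\}\}$ has polynomial covering numbers relative to the envelope $(F+1)/\ell$, with constants free of $n$. The expected supremum of its empirical process is at most a constant times the $L^2$ norm of that envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). Thus, uniformly in $h\in\mathcal F\cup\{1\}$,

$$P_1(ha)=\mathbb E[hu]^\top\Gamma P_2u+o_P(n^{-1/2})=P_2(\mathcal Ah)+o_P(n^{-1/2}).$$

The same holds with the halves exchanged. As $\mathcal A1=0$, the unnormalized weights sum to $1+o_P(n^{-1/2})$. Writing $\tilde P=\sum_iW_i\delta_{Y_i}$, we obtain

$$\sqrt n(\tilde P-P)h=(1+o_P(1))\big(\mathbb Gh-\mathbb G(\mathcal Ah)\big)+o_P(1)\quad\text{uniformly in }h\in\mathcal F.\tag{13}$$

The class $\mathcal F$ is Donsker. By Eq. (12) and Bernstein's inequality, $\mathbb G(\mathcal Ah-\mathcal Ah')$ has subexponential norm at most $C\|h-h'\|_2$. Chaining with polynomial covering numbers then makes $h\mapsto\mathbb G(\mathcal Ah)$ asymptotically equicontinuous (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.2.4).

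Every subsequence of the process in Eq. (13) therefore has a weakly convergent subsequence whose limit has uniformly continuous paths. Along it, the delta method (their Theorem 3.9.4) gives

$$\sqrt n\big(\varphi(\tilde P)-\varphi(P)\big)=\sqrt n\,\tilde Pg+o_P(1).$$

Eqs. (12) and (13) complete the proof. ∎

*Proof of Theorem 1.* Lemma 2 holds for every deterministic sequence of lists, and hence uniformly over lists. It therefore applies to the random list, which is independent of the runs used in Step 3. Since $x\mapsto\min\{x^2,a\}$ is bounded and Lipschitz,

$$\mathrm{MSE}(\hat\theta)\le\limsup\,\mathbb E\|g-g^*\|_2^2,$$

where the expectation is over the list. The function $g^*$ is a ridge regression fit, so

$$\|g-g^*\|_2^2\le\min_\alpha\big\{\mathrm{Var}(g-\alpha^\top f)+|\alpha|^2/\ell\big\}.$$

The right side is always at most $\mathrm{Var}(g)$. If $\Lambda<\infty$, Lemma 1 shows that it is at most $v+K^2/\ell$ with probability tending to one. Let $v\downarrow\Lambda\sigma^2$. ∎

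### 4.2 Proof of Theorem 2

The main step shows that adaptive linear measurements cannot distinguish a noisy copy of one of many known vectors from pure noise. The measurement rule may be designed after seeing those vectors.

**Lemma 3.** *Let $X_1,\dots,X_\mu$ be independent $\mathcal N(0,I_n)$ vectors, with $\mu\ge2$. Let $k\le n$, $\rho,\delta\in(0,1)$ and $\Theta=-\frac k2\log(1-\rho^2)$. Given the $X_j$, consider*

$$\mathbf y=\rho X_J+\sqrt{1-\rho^2}\,\varepsilon\qquad\text{versus}\qquad \mathbf y=\varepsilon,$$

*where $J$ is uniform and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $J$. There is a function $\Xi$ of the $X_j$ with*

$$\mathbb E\,\Xi\le e^{-\delta^2\Theta/4}+C\Big(\frac{e^{(1+\delta)\Theta}\,nk\log\mu}{\mu}\Big)^{1/2}\tag{14}$$

*such that, for every rule making $k$ adaptive linear measurements of $\mathbf y$, the two laws of its answers are within total variation distance $\Xi$. Here $C$ is an absolute constant.*

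*For a single rule that does not depend on the $X_j$, the expected distance is at most $e^{-\delta^2\Theta/4}+(e^{(1+\delta)\Theta}/\mu)^{1/2}$.*

*Proof.* By Gram–Schmidt, we may assume that the measurement vectors are orthonormal. A redundant measurement is replaced by a new direction, which can only increase the distance. Let $z\in\mathbb R^k$ be the answers and $O(z)$ the $k\times n$ matrix of measurement vectors. Row $t$ of $O(z)$ depends only on $z_1,\dots,z_{t-1}$.

If $\mathbf y\sim\mathcal N(a,vI)$, successive conditioning shows that $z$ has density $\gamma_v(z-O(z)a)$. The distance in question is therefore

$$\int\Big(1-\frac1\mu\sum_jL(O(z)X_j,z)\Big)_+\gamma_1(z)\,dz,\qquad 
L(x,z)=\frac{\gamma_{1-\rho^2}(z-\rho x)}{\gamma_1(z)}.\tag{15}$$

For $x\sim\mathcal N(0,I_k)$ we have $\mathbb E L(x,z)=1$ for every $z$.

*Truncation.* Put $M=e^{(1+\delta)\Theta}$ and $\lambda(z)=\mathbb E\min\{L(x,z),M\}$. Then $\int(1-\lambda)\gamma_1$ is at most the probability that $L(x,z)>M$ when $z=\rho x+\sqrt{1-\rho^2}\,\varepsilon'$, with $\varepsilon'$ an independent standard normal vector. Under that law,

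$$\log L=\Theta+\tfrac12\big(|z|^2-|\varepsilon'|^2\big)\overset{d}{=}\Theta+\rho\sum_{t=1}^k\xi_t\xi_t',$$

with independent standard normals $\xi_t,\xi'_t$. Indeed, $z_t-\varepsilon'_t$ and $z_t+\varepsilon'_t$ are independent, and their standard deviations have product $2\rho$.

At $\delta/2$, the moment generating function of $\log L-\Theta$ equals $(1-\delta^2\rho^2/4)^{-k/2}\le e^{\delta^2\Theta/4}$. Chernoff's bound gives

$$\int(1-\lambda(z))\gamma_1(z)\,dz\le e^{-\delta^2\Theta/4}.\tag{16}$$

If the rule does not depend on the $X_j$, then for each $z$ the average of $\min\{L(O(z)X_j,z),M\}$ has mean $\lambda(z)$ and variance at most $M/\mu$. This proves the last assertion.

*Uniformity over rules.* Let $\mathcal C$ be the class of sets

$$\{X\in\mathbb R^n:\ |z-\rho OX|^2<c\},\qquad O\in\mathbb R^{k\times n},\ z\in\mathbb R^k,\ c\in\mathbb R.$$

Membership of a given point is decided by the sign of a quadratic polynomial in $p=nk+k+1$ parameters. Warren's (1968) bound on sign patterns shows that $\mathcal C$ cuts at most $(16e\mu)^p$ subsets out of any $2\mu$ points.

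Let $Q=\mathcal N(0,I_n)$, let $Q_\mu$ be the empirical measure of the $X_j$, and define

$$\Delta=\sup_{A\in\mathcal C,\ Q(A)>0}\frac{(Q(A)-Q_\mu(A))_+}{\sqrt{Q(A)}}.$$

The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al. 2005, Theorem 5.1) gives $\mathbb P(\Delta>t)\le4(16e\mu)^pe^{-\mu t^2/4}$. Hence $\mathbb E\Delta\le C\sqrt{nk\log\mu/\mu}$.

Fix any $z$ and any $O$ with orthonormal rows. The sets $A_t=\{X:L(OX,z)>t\}$ belong to $\mathcal C$, and $\int_0^MQ(A_t)\,dt=\lambda(z)\le1$. By the Cauchy–Schwarz inequality,

$$\frac1\mu\sum_jL(OX_j,z)\ \ge\ \int_0^MQ_\mu(A_t)\,dt\ \ge\ \lambda(z)-\Delta\int_0^M\sqrt{Q(A_t)}\,dt\ \ge\ \lambda(z)-\Delta\sqrt M.$$

This holds for all $(O,z)$ at once, so it can be inserted into Eq. (15). By Eq. (16), we may take $\Xi=e^{-\delta^2\Theta/4}+\Delta\sqrt M$. ∎

*Proof of Theorem 2.* Put $\Theta=\frac k{2s}\log(1/\sigma^2)$, which tends to infinity. Choose $\delta\in(0,1)$ with $\log(m/n)\ge(1+3\delta)\Theta$ for large $n$, and let $\mu=\lceil ne^{(1+2\delta)\Theta}\rceil$. The hypotheses give $\log(sk\log\mu)=o(\Theta)$. So $s\mu\le m$ eventually, and the right side of Eq. (14) is $o(1/s)$.

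*The problems.* A run consists of $m$ independent standard normals and an independent standard normal vector $X'$ of large dimension $d'$. The candidates are the $m$ normals clipped to $[-B,B]$. Arrange $s\mu$ of the unclipped normals into $s$ groups, written $X_{lj}$ for $l\le s$ and $j\le\mu$. Define

$$v_l=\sigma^{2(1-l/s)},\qquad\beta_l=\sqrt{v_l-v_{l-1}},\qquad y(Z)=\sum_{l=1}^s\beta_lX_{lJ_l}+\sigma\,\omega^\top X',$$

where $\omega$ is a unit vector. For every choice of $(J_l)$ and $\omega$, the output is standard normal. Since $B\to\infty$, the $s$ relevant candidates with coefficients $\beta_l$ leave residual variance $\sigma^2+o(1)$.

Draw $\theta\sim\mathcal N(0,1)$, the indices $J_l$ uniformly, and $\omega$ uniformly on the sphere, all independently. We bound the average risk.

For fixed $n$, let $d'\to\infty$. The Gram matrix of the vectors $X_i'/\sqrt{d'}$ tends to $I_n$. Any $n$ orthonormal coordinates of $\sqrt{d'}\,\omega$ tend to $\mathcal N(0,I_n)$ in total variation. Thus we can choose $d'$ so that the conditional law of $(\omega^\top X'_i)_{i\le n}$ given the runs is within expected distance $1/n$ of $\mathcal N(0,I_n)$. At that cost, we replace this vector by an independent $\varepsilon\sim\mathcal N(0,I_n)$.

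*Removing the groups.* Now let $X_{lj}\in\mathbb R^n$ collect the values over all runs, and put

$$\mathbf y^{(l)}=\sum_{r>l}\beta_rX_{rJ_r}+\sqrt{v_l}\,\varepsilon,\qquad l=0,\dots,s.$$

An evaluation returns $\theta+w^\top\mathbf y^{(0)}$. To compare $\mathbf y^{(l-1)}$ with $\mathbf y^{(l)}$, condition on the runs, on $\theta$, on the procedure's randomness and on $J_{l+1},\dots,J_s$. Subtract the common part and divide by $\sqrt{v_l}$. What remains is the comparison in Lemma 3, with $1-\rho^2=\sigma^{2/s}$ and the present $\Theta$.

The lemma covers every rule, so each replacement costs $o(1/s)$ in expected total variation. Replacing $\mathbf y^{(0)}$ by $\mathbf y^{(s)}=\varepsilon$ therefore changes the joint law of $(\theta,\hat\theta)$ by $o(1)$.

*The remaining risk.* After this replacement, the weights still sum to one, so $\hat\theta$ is a randomized function of the observations $\theta+\varepsilon_i$, $i\le n$. The posterior of $\theta$ is normal with variance $1/(n+1)$. Its center minimizes the expected truncated squared loss. The average risk in the original problems is thus at least

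$$\mathbb E\min\{\xi^2,a\}-o(1),\qquad \xi\sim\mathcal N(0,1).$$

Choose $a$ so that this expectation exceeds $1-\epsilon$. For each $n$, choose a problem whose risk is at least the average.

For a blind procedure, choose $\delta$ with $\log m\ge(1+3\delta)\Theta$ and take $\mu=\lceil e^{(1+2\delta)\Theta}\rceil$. The measurement rule in the $l$-th comparison does not depend on group $l$. The last assertion of Lemma 3 then bounds each replacement by $o(1/s)$, and the rest is unchanged. ∎

## 5 FURTHER DISCUSSIONS

### 5.1 Best Subsets

One may wish to compete with the best combination of several candidates. Let

$$\sigma^2_{(s)}=\limsup\ \min_{|S|\le s,\ |\beta_j|\le1}\mathrm{Var}\Big(g-\sum_{j\in S}\beta_jf_j\Big).$$

Any other known bound on the coefficients can be absorbed into $B$.

**Corollary 4** Suppose Assumption 1 holds, $\log(sB\ell)=o(k/s)$ and $k(sB)^6\ell^7=O(n)$. If $\bar\Lambda=\limsup\max\{1,m^s/n\}^{2/k}$ is finite, a procedure with $k$ evaluations has $\mathrm{MSE}\le\bar\Lambda\sigma_{(s)}^2$. If $B\to\infty$ and $\liminf(m/n)^{2s/k}>1$, no procedure guarantees a factor below this limit inferior.

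*Proof.* Apply our estimator to the sums of $s$ terms $\beta f_j$, with each $\beta$ on a grid of mesh $1/(sB\ell)$ in $[-1,1]$, under the uniform prior. There are at most $(3sB\ell m)^s$ such sums, each bounded by $sB$, and $(3sB\ell)^{2s/k}\to1$. Every competitor is uniformly within $1/\ell$ of one of them.

If $\sigma^2_{(s)}<\mathrm{Var}(g)$, the sum nearest to the best competitor has variance bounded away from zero and infinity. Theorem 1 then applies to every $\sigma^2>\sigma^2_{(s)}$. Otherwise the bound $\mathrm{MSE}\le\mathrm{Var}(g)$ suffices. The converse is Theorem 2. ∎

Under these conditions with $B\to\infty$, if $m\ge n^{1+c}$ for some $c>0$, the threshold for having no loss is $k\asymp s\log m$. If $\log m/\log n\to\infty$ and $m^{2s/k}$ has a finite limit above one, the two bounds coincide, and that limit is the exact factor.

### 5.2 Weighting and Resampling Are Both Needed

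Take $m=\lceil ne^{\sqrt{\log n}}\rceil$ and $B=\ell$, and fix any $\sigma^2\in(0,1)$. Theorem 2 rules out a worst-case gain over plain Monte Carlo in two cases:

- any procedure with $o(\sqrt{\log n})$ evaluations, including every estimator based on one weighted sample;
- any blind procedure with $o(\log n)$ evaluations.

To see this, enlarge $k$ to a small multiple of $\sqrt{\log n}$ or of $\log n$, respectively. In contrast, Corollary 3 shows that $k=\lceil(\log n)^{3/4}\rceil$ evaluations attain the variance of the best candidate. All of these evaluations are blind except the last.

### 5.3 Scope

The results are asymptotic. We have not tuned the logarithmic factors or run numerical experiments. Cost is measured by the number of evaluations, which is appropriate when each call to the target is expensive regardless of the support size of its input. Sampling from Eq. (2) is straightforward for an explicit list of candidates, but it can be costly for subsets or continuous families.

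The lower bound concerns the worst family of a given size, and structured families may be easier. We do not determine the exact factor for bounded $k$ with $m$ of order $n$, or for $s\ge2$ with $m$ polynomial in $n$.

## 6 EXAMPLES

### 6.1 Quantiles and Stochastic Optimization

Assumption 1 holds for a quantile at which the distribution function has a positive derivative. It also holds for the optimal value

$$\varphi(Q)=\min_{x\in\mathcal X}\mathbb E_Q\,h(Y,x)$$

when $\mathcal X$ is a compact Euclidean set, the minimizer under $P$ is unique, and $h$ is square integrable and Lipschitz in $x$ with a square-integrable Lipschitz constant (Shapiro 1991). All our weights are nonnegative, so every evaluation of a convex program is again a convex program.

Suppose a run has $\lceil\sqrt n\,\rceil$ independent inputs, each with a centered, unit-variance score bounded by a common constant. Take all products of four distinct scores as candidates, so that $m\asymp n^2$. With $k\sim c\log n$ solves, Corollary 3 gives a factor of at most $e^{2/c}$ relative to the best product. For families of this size, blind procedures cannot guarantee less than $e^{4/c}$.

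### 6.2 An Unknown Direction in the Inputs

Let the inputs be $X\sim\mathcal N(0,I_p)$. Fix a bounded function $h$ with mean zero and positive variance under $\mathcal N(0,1)$. Consider the candidates $f_\omega=h(\omega^\top X)$, indexed by unit vectors $\omega$, with the uniform prior.

A cap of radius $\delta<1$ has prior mass at least $(\delta/3)^p$. The $L^2$ distance between candidates in such a cap tends to zero with $\delta$, uniformly in $p$. Under Assumptions 1 and 2, Theorem 1 therefore gives

$$\mathrm{MSE}(\hat\theta)\le\limsup\,\inf_\omega\sigma_\omega^2\qquad\text{whenever }k/p\to\infty.$$

The estimator matches the best direction without computing any value of the influence function.
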